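# The Phase Response Curve of a Large Disordered Oscillator Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the phase response curve (PRC) of a large periodic lattice of nearest-neighbor phase oscillators with independent random frequencies. The pulse has finite amplitude, and the coupling function is any smooth $H$ with $H'(0)>0$ and $H''(0)\ne0$. For the locked state reached from equal phases, we prove that the PRC converges in probability to an explicit nonlinear transform of the single-oscillator PRC. The coupling enters only through $H''(0)/H'(0)$. For bounded, compactly supported frequency densities with a power-law edge, this holds in every dimension $d$ at fixed coupling strength above a pulse-dependent threshold. For Gaussian frequencies it holds when $d\le3$ and $(\log N)^{1/2}\ll K\ll(\log N)^{2/d}$, where $K$ is the coupling strength and $N$ the number of oscillators.

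---

Biological and chemical rhythms are often produced by many unequal oscillators that lock together and act as one clock [1,2]. The reaction of such a clock to a stimulus is described by its phase response curve (PRC), the lasting phase shift caused by a pulse as a function of its timing. A basic problem is to compute the PRC of the assembly from the coupling and the PRC of one oscillator.

Ko and Ermentrout [3] treated pairs and globally coupled populations. If the coupling function is odd and no oscillator slips a cycle, the PRC of a locked system is the average of the individual responses, at any pulse amplitude. For non-odd coupling they found a weak-pulse approximation for a pair, and an expression involving the unknown transient for a sinusoidally coupled population. In general, the response to an infinitesimal pulse is a weighted average, with weights given by a left null vector of the linearization [4,5]. Ref. [6] studies how the locked phases determine these weights. Finite pulses have been analyzed for global sinusoidal coupling through the Ott–Antonsen ansatz [7].

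On lattices, non-odd coupling is known to favor locking [8] and to produce waves from a localized source. Blasius and Tönjes [9] explained this by approximating the coupling function with an exponential, for which the Cole–Hopf transformation gives the Anderson model (see also [10]). Within the same approximation, Cross [11] found that the source controls the sensitivity to weak noise.

In this letter, we obtain the large-size limit of the lattice PRC in closed form, for pulses of finite amplitude. Unlike Refs. [9–11], we do not approximate the coupling function. The Cole–Hopf transformation then fails to linearize the system, and we use convexity in its place. The two profiles in our formula are the optimal fluctuations of the Anderson model [12,13], and our use of variational problems follows the rigorous linear theory [14,15].

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $N=L^d$, and let $e$ run over the $2d$ unit vectors. Consider

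$$
\dot\theta_x=\omega_x+K\sum_e H(\theta_{x+e}-\theta_x)+AZ(\theta_x)\,\delta(t-t_1),\qquad x\in\Lambda. \tag{1}
$$

The phases are real numbers, and the pulse acts as the jump $\theta_x\mapsto\theta_x+AZ(\theta_x)$. The functions $H\in C^3$ and $Z\in C^1$ are $2\pi$-periodic. For odd $H$ the coupling drops out of the equation for $\sum_x\theta_x$, which gives the averaging rule of [3]. We assume instead that

$$
H'(0)>0,\qquad \gamma\equiv H''(0)/H'(0)\neq0. \tag{2}
$$

For example, $H(\theta)=\sin(\theta+\beta)$ with $0<|\beta|<\pi/2$ has $\gamma=-\tan\beta$. The $\omega_x$ are independent with a common distribution, of one of two kinds.

*Bounded case.* The distribution has a bounded density with compact support. Let $\omega_*$ be the largest point of the support if $\gamma>0$, and the smallest if $\gamma<0$. We assume $\mathbb P(|\omega_x-\omega_*|\le s)=s^{\alpha+o(1)}$ as $s\to0$ for some $\alpha>0$, as for the uniform distribution. The dimension is arbitrary, and $K\ge K_0$ is fixed, where $K_0$ depends only on $d$, $H$, $\max|AZ'|$ and the width of the support. Let $\varphi$ be the positive first Dirichlet eigenfunction of the unit ball $B\subset\mathbb R^d$, extended by zero.

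*Gaussian case.* The distribution is Gaussian with mean $\omega_*$. We assume $d\le3$, $K/(\log N)^{1/2}\to\infty$ and $K/(\log N)^{2/d}\to0$. Some growth of $K$ is necessary for locking, since the frequencies spread over a range of order $(\log N)^{1/2}$. Let $\varphi$ be the positive radial decaying solution of $\Delta\varphi-\varphi+\varphi^3=0$ on $\mathbb R^d$.

**Theorem.** *Assume (2), fix $A$ and $Z$, and let $L\to\infty$ in either case. With probability tending to one, the unperturbed solution starting from equal phases approaches a stable locked state, and a pulse applied to this state at any time eventually shifts every oscillator by the same real amount $Z_c$.*

*There is a reference site $z$, depending on the frequencies but not on the pulse, with the following property. If $Z_c$ is written as a function of the phase $\theta$ of oscillator $z$ just before the pulse, then $\sup_\theta|Z_c(\theta)-Z_\infty(\theta)|\to0$ in probability, where*

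$$
Z_\infty(\theta)=\frac1\gamma\log\frac{\displaystyle\int_{\{\varphi>0\}}\varphi(\xi)^2\exp\Big[\gamma AZ\Big(\theta+\frac1\gamma\log\frac{\varphi(\xi)}{\varphi(0)}\Big)\Big]d\xi}{\displaystyle\int\varphi(\xi)^2\,d\xi}. \tag{3}
$$

Within each case, the limit does not depend on $K$, on the frequency distribution, or on any feature of $H$ other than $\gamma$. We first construct the locked state, then find the weights and phases inside its source, and finally follow the nonlinear transient after the pulse. Constants $C$ never depend on $L$.

Put $f_x=\gamma[\theta_x-(\omega_*+2dKH(0))t]$ and measure time in units of $1/(KH'(0))$. Write $\nabla_ef_x=f_{x+e}-f_x$ and $|\nabla f|_x=\max_e|\nabla_ef_x|$. Away from the pulse, Eq. (1) becomes

$$
\dot f=\mathcal Nf-v,\qquad (\mathcal Nf)_x=\sum_eh(\nabla_ef_x), \tag{4}
$$

where

$$
h(s)=\frac{\gamma[H(s/\gamma)-H(0)]}{H'(0)},\qquad v_x=\frac{\gamma(\omega_*-\omega_x)}{KH'(0)}.
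$$

Thus $h(0)=0$ and $h'(0)=h''(0)=1$. In the bounded case $v\ge0$.

Fix $0<s_0\le1/32$ such that $h'$ and $h''$ lie in $[\frac12,2]$ on $[-s_0,s_0]$. Call $f$ *admissible* if $\|\nabla f\|_\infty\le s_0$. The difference of two admissible solutions of (4), and the time derivative of one, obey an equation of the form

$$
\dot Y_x=\sum_ec_{x,e}(t)\nabla_eY_x,\qquad \tfrac12\le c_{x,e}\le2. \tag{5}
$$

On $\Lambda$, the propagators of (5) are stochastic matrices. Over unit time their entries have a positive lower bound for fixed $L$. Hence $\|Y\|_\infty$ does not increase, and $Y$ tends exponentially to a constant.

**Lemma 1.** *Let $f$ be an admissible solution of $\dot f=\mathcal Nf$ on $\mathbb Z^d$ for $t\le0$, with $\sup_{t,x}|f_x(t)-f_x(0)|<\infty$. Then $\nabla f\equiv0$.*

*Proof.* Suppose $m=\sup_{t,x}\nabla_{e_0}f_x(t)>0$ for some $e_0$. Translate in space and time, subtract constants, and pass to a limit. We may then assume $\nabla_{e_0}f_0(0)=m$. The function $Y=m-\nabla_{e_0}f\ge0$ obeys (5), so

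$$
\frac{d}{dt}\big(e^{4dt}Y_x\big)\ge\tfrac12e^{4dt}\sum_eY_{x+e}.
$$

If $Y_x(0)=0$, then $Y$ vanishes at $x$ and at its neighbors for all $t\le0$. Hence $Y\equiv0$.

Now sum the equation for $f$ over a cube of side $r$. An interior edge with difference $s$ contributes $h(s)+h(-s)\ge s^2/2$. The sum of $f$ over the cube therefore grows at rate at least $m^2r^d/2-Cr^{d-1}$. For large $r$ this contradicts the boundedness assumption. ∎

It follows that for each $\eta>0$ there is $\kappa(\eta)>0$, independent of $L$, such that admissible functions on $\Lambda$ satisfy

$$
\|\mathcal Nf\|_\infty\le\kappa(\eta)\quad\Longrightarrow\quad\|\nabla f\|_\infty<\eta. \tag{6}
$$

Otherwise, translates of periodically extended counterexamples, with constants subtracted, would have a nonconstant limit with $\mathcal Nf=0$.

**Lemma 2.** *Given $b\ge0$, there is $\varepsilon>0$, independent of $L$, such that for $\|v\|_\infty\le\varepsilon$ the equation*

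$$
\mathcal Nu-v=-\lambda \tag{7}
$$

*has a solution with $u$ admissible and $\lambda$ constant, unique up to adding a constant to $u$. Suppose $f(0)=0$, or $f(0)=u+w$ with $|\nabla_ew|\le b|\nabla_eu|$ on every edge. Then $f(t)+\lambda t-u$ tends to a constant. Both $\|\nabla u\|_\infty$ and $\|\nabla f(t)\|_\infty$ are less than $s_0$, and they tend to zero with $\|v\|_\infty$, uniformly in $t$ and $L$.*

*Proof.* As long as $f$ is admissible, $\|\dot f\|_\infty$ does not increase, so

$$
\|\mathcal Nf(t)\|_\infty\le\|\mathcal Nf(0)\|_\infty+2\|v\|_\infty.
$$

If the right side is at most $\kappa(s_0)$, then (6) and continuity keep $f$ admissible forever.

For $f(0)=0$, the derivative $\dot f$ tends exponentially to a constant $-\lambda$. Thus $f+\lambda t$ tends to a solution $u$ of (7) with $\|\mathcal Nu\|_\infty\le2\|v\|_\infty$. By (6), $\|\nabla u\|_\infty$ tends to zero with $\|v\|_\infty$. So do $\nabla(u+w)$ and $\mathcal N(u+w)$, and the same argument applies to $f(0)=u+w$. Convergence and uniqueness follow from (5). ∎

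Take $b=\max|AZ'|$. The condition $\|v\|_\infty\le\varepsilon$ defines $K_0$ in the bounded case. In the Gaussian case it holds with probability tending to one, and we work on that event.

The linearization about the locked state is

$$
(Gf)_x=\sum_eh'(\nabla_eu_x)\nabla_ef_x.
$$

It generates an irreducible random walk, so the locked state is stable up to a common shift. This proves the first part of the theorem. By the implicit function theorem, $\lambda$ and $u-u_0$ are $C^2$ functions of $v$.

Let $p$ be the stationary distribution of the walk, which is the weight vector of Ref. [5]. Write

$$
\langle f\rangle=\sum_xp_xf_x,\qquad \mathcal E(f)=\sum_{x,e}p_x(\nabla_ef_x)^2.
$$

Stationarity means $\langle Gf\rangle=0$ for all $f$. It implies

$$
p_{x+e}\le8d\,p_x. \tag{8}
$$

For admissible $f$, convexity gives $\mathcal Nf-\mathcal Nu-G(f-u)\ge\frac14\sum_e(\nabla_e(f-u))^2$. Averaging with $p$, we obtain

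$$
\langle\mathcal Nf\rangle-\langle v\rangle+\lambda\ge\tfrac14\mathcal E(f-u). \tag{9}
$$

The identity $\langle G\log p\rangle=0$ gives

$$
\tfrac12\sum_{x,e}\nabla_ep_x\,\nabla_e\log p_x=\sum_{x,e}p_x[h'(\nabla_eu_x)-1]\nabla_e\log p_x\le2\,\mathcal E(u)^{1/2}\mathcal E(\log p)^{1/2}.
$$

By (8), the left side is comparable both to $\mathcal E(\log p)$ and to $\sum_{x,e}(\nabla_e\sqrt{p_x})^2$. Hence

$$
\sum_{x,e}(\nabla_e\sqrt{p_x})^2\le C\mathcal E(u). \tag{10}
$$

Next, we identify the source. We use two classical results for nonnegative $\chi\in H^1(\mathbb R^d)$. Unmarked norms are $L^2$ norms.

In the bounded case, normalize $\|\varphi\|=1$ and put $\mu=\|\nabla\varphi\|^2$. The Faber–Krahn inequality is

$$
\|\nabla\chi\|^2\ge\mu\big(|B|/|\{\chi>0\}|\big)^{2/d}\|\chi\|^2. \tag{11}
$$

If $\|\chi\|=1$, $|\{\chi>0\}|\le|B|$ and $\|\nabla\chi\|^2\le\mu$, then $\chi$ is a translate of $\varphi$ [16].

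In the Gaussian case, the sharp Gagliardo–Nirenberg inequality is

$$
\|\chi\|_4^4\le C_d\|\nabla\chi\|^d\|\chi\|^{4-d}, \tag{12}
$$

with equality exactly for multiples of dilates and translates of $\varphi$ [17]. Thus

$$
\mu\equiv\min_{\|\chi\|=1}\big(\|\nabla\chi\|^2-\|\chi\|_4^2\big)=\min_{k\ge0}\big(k-C_d^{1/2}k^{d/4}\big)<0.
$$

The minimizers are the translates of one rescaled copy of $\varphi$. Rescaling does not change (3), so from now on $\varphi$ denotes that copy.

The radius $R$ of the source, and the cost $I(U)$ of the frequencies in a set $U\subset\Lambda$, are defined as follows. In the bounded case, call $x$ *extreme* if $v_x\le R^{-2}\log R$, and set

$$
2\alpha|B|R^d\log R=\log N,\qquad I(U)=\frac{\#\{\text{extreme sites in }U\}}{|B|R^d}.
$$

In the Gaussian case, let $\sigma^2$ be the variance of $v_x$, and set

$$
2\sigma^2R^{4-d}\log N=1,\qquad I(U)=R^{4-d}\sum_{x\in U}v_x^2.
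$$

In both cases our assumptions give $R\to\infty$ and $R^d=o(\log N)$.

Partition $\Lambda$ into *boxes* with sides between $R$ and $2R$. Let $\tau_x(y)$ be the mean time for the walk to reach $x$ from $y$, and put $T_x=\langle\tau_x\rangle$.

**Lemma 3.** *For every $\eta>0$ and integer $k\ge1$, the following hold with probability tending to one:*

*(a) $I(U)\le1+\eta$ for every union $U$ of at most $k$ boxes with $\operatorname{diam}U\le N^{\eta/(2kd)}$;*

*(b) $R^2\lambda\le\mu+\eta$;*

*(c) $\sum_xp_x^2T_x\le N^\eta$.*

*Proof.* (a) If $|U|=O(R^d)$ and $a>0$ is fixed, then $\mathbb P(I(U)\ge a)\le N^{-a+o(1)}$. In the bounded case this follows from the bound $2^{|U|}(R^{-2\alpha+o(1)})^{a|B|R^d}$. In the Gaussian case it is the Chernoff bound for $2I(U)\log N$, a chi-square variable with $o(\log N)$ degrees of freedom. Take $a=1+\eta$ and sum over the $O(N^{1+\eta/2})$ possible unions.

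(b) Let $\psi\ge0$ be smooth and compactly supported, with $\|\psi\|=1$. For a center $y$, put $\psi_x=R^{-d/2}\psi((x-y)/R)$. An edge $\{x,x'\}$ with $s=u_{x'}-u_x$ contributes $\psi_x^2h(s)+\psi_{x'}^2h(-s)$ to $\sum_x\psi_x^2(\mathcal Nu)_x$. Set

$$
\rho=\frac{\psi_x^2-\psi_{x'}^2}{\psi_x^2+\psi_{x'}^2},
$$

with $\rho=0$ if both values vanish. We have $h(\pm s)\ge\pm s+\max(s^2/4,\ s^2/2-C|s|^3)$. The contribution can therefore be negative only if $|s|<4|\rho|$, and it is at least

$$
-\tfrac12(\psi_x^2+\psi_{x'}^2)\rho^2(1+C|\rho|)\ge-(\psi_x-\psi_{x'})^2(1+C|\rho|).
$$

Here $|\rho|\le1$. Also $\rho\to0$ where $\psi>0$, while $\nabla\psi=0$ where $\psi=0$. Multiplying (7) by $R^2\psi_x^2$ and summing gives, uniformly in $y$,

$$
(1+o(1))R^2\lambda\le\|\nabla\psi\|^2+R^2\sum_x\psi_x^2v_x+o(1).
$$

There are $N^{1-o(1)}$ centers whose supports are disjoint.

In the bounded case, let $\psi$ be supported in a ball of radius $r<1$. The probability that $v\le R^{-2}/\log R$ throughout a lattice ball of radius $rR$ is $N^{-r^d+o(1)}$. With probability tending to one, some center therefore has $R^2\sum\psi_x^2v_x=o(1)$.

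In the Gaussian case these sums are independent centered Gaussians of variance $(\|\psi\|_4^4+o(1))/(2\log N)$. Their minimum tends to $-\|\psi\|_4^2$ in probability. In both cases, (b) follows by taking $\psi$ close to $\varphi$ in $H^1$.

(c) Let primes on $u$ and $\lambda$ denote derivatives in $v_x$. Differentiating (7) gives $Gu'=\mathbf 1_x-\lambda'$, so $\lambda'=p_x$. Since $G\tau_x=-1$ away from $x$ and $\langle G\tau_x\rangle=0$, we also have

$$
G(p_x\tau_x)=\mathbf 1_x-p_x. \tag{13}
$$

Thus $u'=p_x\tau_x+\text{const}$. Differentiating once more and averaging, we find

$$
-\frac{\partial p_x}{\partial v_x}=\Big\langle\sum_eh''(\nabla_eu)(\nabla_eu')^2\Big\rangle\ge\frac14\Big\langle\sum_eh'(\nabla_eu)(\nabla_eu')^2\Big\rangle=-\frac12\langle u'Gu'\rangle=\frac12p_x^2T_x.
$$

We now average over one frequency, in the spirit of Wegner's estimate [18]. Conditioned on $\|v\|_\infty\le\varepsilon$, the $v_x$ are independent, with a density $g=O(K)$ and distribution function $\Phi$. Put $\Gamma=\Phi(1-\Phi)$. This function vanishes at $\pm\varepsilon$, and $|\Gamma'|\le g$. Integration by parts, with the other frequencies fixed, gives

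$$
\int\Gamma\Big(-\frac{\partial p_x}{\partial v_x}\Big)g\,dv_x\le\|g\|_\infty\int\Gamma'p_x\,dv_x\le\|g\|_\infty\int p_x\,g\,dv_x.
$$

Consequently $\mathbb E\sum_x\Gamma(v_x)p_x^2T_x\le2\|g\|_\infty=N^{o(1)}$.

It remains to remove $\Gamma$. Equation (13) at $x$ gives $\tau_x(x+e)\le2/p_x$, so $T_x\le T_{x+e}+2/p_x$. By (8), the quantity $P_x=p_x^2T_x+p_x$ satisfies $P_x\le CP_{x+e}$.

Let $r=\lceil3\log N/\log\log N\rceil$. Since $\Phi(v_x)$ is uniform, $\mathbb P(\Gamma(v_x)<1/\log N)\le4/\log N$. With probability tending to one, every run of $r$ consecutive sites in a fixed direction contains a site with $\Gamma(v_x)\ge1/\log N$. On this event,

$$
\sum_xP_x\le rC^r\Big(1+\log N\sum_x\Gamma(v_x)p_x^2T_x\Big).
$$

Since $rC^r=N^{o(1)}$, Markov's inequality proves (c). ∎

The rest of the argument is deterministic. By the Borel–Cantelli lemma, every sequence of sizes has a subsequence along which, almost surely, (a)–(c) hold eventually for each $k$ and each rational $\eta$. Fix such a realization. To prove convergence in probability, it suffices to prove convergence for this realization, and we may freely pass to further subsequences.

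Let $\nu$ be the distribution of $\log(\varphi/\varphi(0))$ under the probability measure $\varphi^2d\xi$.

**Lemma 4.** *Along a subsequence:*

*(i) $R^2\,p\{x:|\nabla u|_x>\eta\}\to0$ for every $\eta>0$;*

*(ii) every uniformly bounded sequence of functions $w$ with $R^2\mathcal E(w)\to0$ has $\operatorname{Var}_pw\to0$;*

*(iii) for some sites $z$, the distribution of $u-u_z$ under $p$ tends weakly to $\nu$.*

*Proof.* Given a center $y$, regard lattice functions as step functions of $\xi=(x-y)/R$ on one period. Put $\chi=R^{d/2}\sqrt p$ and $D_e=R\nabla_e$, so that $\|\chi\|=1$. Let $q=4$ for $d\le3$ and $q=2+1/d$ otherwise.

By multilinear interpolation, the Sobolev and Rellich theorems apply uniformly in $R$. In particular, on each box $Q$,

$$
\|\chi\|_{L^q(Q)}^2\le\eta\|D\chi\|_{L^2(Q)}^2+C_\eta\,p(Q). \tag{14}
$$

Also, a sequence bounded in $L^2$ together with its differences $D_e$ has a subsequence converging in $L^q_{\rm loc}$ to an $H^1$ function, and the differences converge weakly to its derivatives. In the Gaussian case, Cauchy–Schwarz and (14) give, for any union $U$ of boxes,

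$$
R^2\Big|\sum_{x\in U}p_xv_x\Big|\le\max_{Q\subset U}I(Q)^{1/2}\,\big(\eta\|D\chi\|^2+C_\eta\,p(U)\big). \tag{15}
$$

*A sparse set carries positive weight.* Equation (9) with $f=0$, together with (10) and (b), gives

$$
R^2\langle v\rangle+C^{-1}\|D\chi\|^2\le\mu+o(1). \tag{16}
$$

Thus $\|D\chi\|$ is bounded. In the bounded case we use $v\ge0$. In the Gaussian case we use (15), since $I(Q)\le2$ for all boxes by (a).

Let $S_a$ be the union of the boxes with $I(Q)\ge a$. Write $o_a$ for quantities that are independent of $L$ and tend to zero with $a$.

In the bounded case, (16) shows that the non-extreme sites have total weight $O(1/\log R)$. By Hölder's inequality and (14), the extreme sites outside $S_a$ have weight at most $Ca^{1-2/q}$. Hence $p(S_a)\ge1-o_a-o(1)$.

In the Gaussian case, the sites outside $S_a$ contribute at most $C\sqrt a$ to $R^2\langle v\rangle$ in absolute value. Since $\mu<0$, Eqs. (15) and (16) force $\liminf p(S_a)>0$ for small $a$.

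Apply (a) with $\eta=1$ and an integer $k>2/a$. For all sufficiently small $c>0$, every ball of radius $\ell=\lceil N^c\rceil$ meets fewer than $k$ boxes of $S_a$. Such a ball contains at most $n=O(R^d)$ sites of $S_a$.

*Almost all weight lies in one region.* Fix a small $a$ and start the walk from $p$. Its jump rate is at most $4d$, so by time $t$ it visits on average at most $n(1+4dt/\ell)$ sites of $S_a$. A site with $T_x\le t$ is visited by time $2t$ with probability at least $1/2$. Therefore

$$
\#\{x\in S_a:T_x\le t\}\le Cnt/\ell\qquad(t\ge\ell).
$$

Suppose $T_x>\ell$ throughout $S_a$. Then the $j$th smallest of these times is at least $j\ell/(Cn)$, and (c) gives

$$
p(S_a)^2\le\sum_xp_x^2T_x\sum_{x\in S_a}\frac1{T_x}\le N^{o(1)}\frac{Cn\log N}{\ell}\to0.
$$

This is impossible, so for large $L$ some $x_0$ has $T_{x_0}\le\ell$. Since $\tau_{x_0}(x)\ge\operatorname{dist}(x,x_0)/(4d)$, the mean distance from $x_0$ under $p$ is at most $4d\ell$. Letting $c\to0$ slowly, we obtain a ball $X_0$ of radius $N^{o(1)}$ with $p(X_0)\to1$.

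*The region contains only one source.* For each small $a$, boundedly many boxes of $S_a$ meet $X_0$. Along a subsequence, choose centers $y_1,\dots,y_J$ in these boxes, at mutual distances much larger than $R$, so that each such box is within $O(R)$ of a center. We may assume that $\chi$, centered at $y_j$, converges locally to $\chi_j$. Put $m_j=\|\chi_j\|^2$ and $k_j=\|\nabla\chi_j\|^2$. Then $\sum m_j\le1$.

By (a), the boxes within any fixed multiple of $R$ from the centers have total cost at most $1+o(1)$. In the bounded case, $\chi\to0$ in $L^2$ on the non-extreme sites, so Fatou's lemma gives the first of the inequalities

$$
\sum_j|\{\chi_j>0\}|\le|B|,\qquad\sum_jm_j\ge1-o_a. \tag{17}
$$

The second follows from the bound on $p(S_a)$. In the Gaussian case, the boxes of $S_a$ that miss $X_0$ contribute $o(1)$ to $R^2\langle v\rangle$, by (15). Cauchy–Schwarz on the remaining boxes of $S_a$ gives

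$$
\liminf R^2\langle v\rangle\ge-\Big(\sum_j\|\chi_j\|_4^4\Big)^{1/2}-o_a. \tag{18}
$$

Now insert $f_x=\sum_jF_j((x-y_j)/R)$, with $F_j\in C_c^\infty$, into (9). Taylor expansion and (b) yield

$$
\limsup R^2\big[\langle v\rangle+\tfrac14\mathcal E(u-f)\big]\le\mu+\sum_j\int\chi_j^2\big(\Delta F_j+|\nabla F_j|^2\big). \tag{19}
$$

The $j$th integral equals $\|\nabla\chi_j-\chi_j\nabla F_j\|^2-k_j$, and its infimum over $F_j$ is $-k_j$. This is the Donsker–Varadhan formula [14]. To verify it, note that the infimum is concave and translation invariant in $\chi_j^2$. It can therefore only increase when $\chi_j^2$ is replaced by a mollification $\rho$. Testing with approximations of $\frac12\log(1+\rho/\eta)$ bounds it above by $-\|\nabla\sqrt{\rho+\eta}\|^2$, and lower semicontinuity gives the claim.

In the bounded case, (19) now gives $\sum k_j\le\mu$. By (17), all the supports except possibly one, say the first, have volume at most $|B|/2$. Then (11) implies

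$$
m_1+2^{2/d}\sum_{j>1}m_j\le1.
$$

Together with (17), this gives $m_1\ge1-o_a$.

In the Gaussian case, put $m=\max m_j$ and $k=\sum k_j$. For $d=1,2,3$, inequality (12) gives $\sum\|\chi_j\|_4^4\le C_dk^{d/2}m^{1/2}$, using Cauchy–Schwarz when $d=1$. Equations (18) and (19) imply

$$
\mu+o_a\ge k-C_d^{1/2}m^{1/4}k^{d/4}\ge m^{1/(4-d)}\mu.
$$

Since $\mu<0$, again $m\ge1-o_a$.

Let $a\to0$ and take a diagonal subsequence. The dominant centers for different $a$ are within $O(R)$ of one another, because each carries more than half the weight. With a single center $y$, we thus have $\chi\to\chi_\infty$ in $L^2$ and $\|\chi_\infty\|=1$.

For this center, (17) and (18) hold without the errors $o_a$; for (18), the distant boxes are controlled by (15). Equation (19) and the equality cases of (11) and (12) show that $\chi_\infty$ is a translate of $\varphi$. Move $y$ so that $\chi_\infty=\varphi$.

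*The phases inside the source.* In both cases $\liminf R^2\langle v\rangle\ge\mu-\|\nabla\varphi\|^2$. Hence (19) gives

$$
\limsup R^2\mathcal E(u-f)\le4\|\nabla\varphi-\varphi\nabla F\|^2.
$$

Take for $F$ a sufficiently fine mollification of $\max(\log\varphi+n,0)$. The right side tends to zero as $n\to\infty$. Subtract $n$ and let $n$ grow slowly with $L$. We obtain lattice functions $\tilde u$ with

$$
R^2\mathcal E(u-\tilde u)\to0,\qquad\|\nabla\tilde u\|_\infty\to0, \tag{20}
$$

and $\tilde u\to\log\varphi$ locally uniformly on $\{\varphi>0\}$. Chebyshev's inequality proves (i).

For (ii), put $Y=\chi w$. Its differences are bounded in $L^2$ and $|Y|\le C\chi$, so any subsequence has a further subsequence with $Y\to Y_\infty$ in $L^2$. The expression

$$
\chi D_eY-YD_e\chi=\chi\,\chi(\cdot+e/R)\,D_ew
$$

has $L^1$ norm at most $R\,\mathcal E(w)^{1/2}\to0$. Thus $\varphi\nabla Y_\infty=Y_\infty\nabla\varphi$. Since $\{\varphi>0\}$ is connected, $Y_\infty=c\varphi$ for a constant $c$. Then $\operatorname{Var}_pw\le\|Y-c\chi\|^2\to0$.

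For (iii), subtract from $u-\tilde u$ its median under $p$, and truncate the result to $[-1,1]$. By (20) and (ii), the resulting function $w$ tends to zero in $p$-probability. Every neighborhood of $\xi=0$ has positive limiting weight, so there are sites $z=y+o(R)$ with $w_z\to0$. Then $u-u_z-\log(\varphi/\varphi(0))\to0$ in $p$-probability, which proves (iii). ∎

Finally, we follow the transient after the pulse. Set $t_1=0$ and $w_x=\gamma AZ(\theta_x(0^-))$. Then $|w|\le M\equiv\max|\gamma AZ|$ and $|\nabla_ew|\le b|\nabla_eu|$. The difference $W$ between the perturbed and unperturbed solutions obeys

$$
\dot W=\mathcal N(u+W)-\mathcal Nu,\qquad W(0)=w.
$$

By Lemma 2 and (5), $u+W$ is admissible, $|W|\le M$, and $W(t)\to\gamma Z_c$. The weighted mean of $W$ is not conserved. Indeed, (9) gives

$$
\frac d{dt}\langle W\rangle\ge\tfrac14\mathcal E(W),\qquad\text{so}\qquad\int_0^\infty\mathcal E(W)\,dt\le8M. \tag{21}
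$$

The quantity that becomes conserved in a large lattice is $\langle e^W\rangle$.

**Lemma 5.** *Along the subsequence of Lemma 4, $\gamma Z_c-\log\langle e^w\rangle\to0$, uniformly in the timing of the pulse.*

*Proof.* Take an arbitrary sequence of timings. Write $s=\nabla_eu_x$ and $\zeta=\nabla_eW_x$. Since $\langle Ge^{\beta W}\rangle=0$, for any $\beta>0$,

$$
\frac d{dt}\langle e^{\beta W}\rangle=\beta\sum_{x,e}p_xe^{\beta W_x}\Big[h(s+\zeta)-h(s)-h'(s)\frac{e^{\beta\zeta}-1}{\beta}\Big]. \tag{22}
$$

For $\beta=8$, the bracket is at most $\zeta^2(1-2e^{-16s_0})\le0$. Together with (21), this shows that for all $t$,

$$
\langle W(t)\rangle\le\gamma Z_c\le\tfrac18\log\langle e^{8W(t)}\rangle.
$$

By Jensen's inequality, $\log\langle e^{W(t)}\rangle$ lies between the same bounds. Since $|W|\le M$, we get

$$
\big|\gamma Z_c-\log\langle e^{W(t)}\rangle\big|\le C\operatorname{Var}_pW(t). \tag{23}
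$$

For $\beta=1$, the bracket is $\frac12[h''(s)-h'(s)]\zeta^2+O(|\zeta|^3)$. Our choice of $\gamma$ makes $h''(0)=h'(0)$, and therefore

$$
\Big|\frac d{dt}\langle e^W\rangle\Big|\le C\sum_{x,e}p_x(|s|+|\zeta|)\zeta^2. \tag{24}
$$

At fixed $K$ the differences $s$ and $\zeta$ need not tend to zero across the lattice, so we need a local estimate. We claim that for each $\eta>0$ there is $r\ge1/\eta$, independent of $L$ and of the timing, with the following property: if $|\nabla u|\le1/r$ within distance $r$ of $x$, then $|\nabla W(t)|_x\le\eta$ for all $t\ge0$.

Suppose there are counterexamples $W^n,x_n,t_n$ with $r_n\to\infty$. The functions

$$
(x,t)\mapsto W^n_{x_n+x}\big(\max(t_n+t,0)\big),\qquad x\in\mathbb Z^d,\quad t\le0,
$$

are bounded and uniformly Lipschitz. Pass to a subsequence on which they converge and $t_n\to t_\infty\in[0,\infty]$. Since $\nabla u\to0$ around $x_n$, the limit is admissible and solves $\dot f=\mathcal Nf$ for $t>-t_\infty$. For $t\le-t_\infty$ it is constant in space and time, because $\nabla w\to0$ around $x_n$. Hence it solves the equation for all $t\le0$. It is bounded, and its gradient at $(0,0)$ is at least $\eta$, contrary to Lemma 1. This proves the claim.

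Let $X$ be the set of sites within distance $r$ of $\{|\nabla u|>1/r\}$. By (8) and Lemma 4(i), $p(X)=o(R^{-2})$. Outside $X$ we have $|s|+|\zeta|\le2\eta$. Integrating (24) and using (21), we find, for any fixed $n$,

$$
\sup_{t\le nR^2}\big|\langle e^{W(t)}\rangle-\langle e^w\rangle\big|\le C\eta+CnR^2p(X)=C\eta+o(1).
$$

Since $\eta$ is arbitrary, the left side tends to zero. It still does if $n$ grows slowly enough with $L$. By (21), some $t\le nR^2$ has $R^2\mathcal E(W(t))\le8M/n\to0$. At these times $\operatorname{Var}_pW(t)\to0$ by Lemma 4(ii), and (23) completes the proof. ∎

To finish the proof of the theorem, let $\nu_z$ be the distribution of $u-u_z$ under $p$. Choose $z$ to minimize the bounded-Lipschitz distance between $\nu_z$ and $\nu$, breaking ties by a fixed ordering. This choice does not involve the pulse, and the distance tends to zero by Lemma 4(iii). Since $\theta_x=\theta+(u_x-u_z)/\gamma$ just before the pulse,

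$$
\langle e^w\rangle=\int e^{\gamma AZ(\theta+s/\gamma)}\,\nu_z(ds)\longrightarrow\int e^{\gamma AZ(\theta+s/\gamma)}\,\nu(ds)=e^{\gamma Z_\infty(\theta)},
$$

uniformly in $\theta$. Lemma 5 now gives (3). ∎

Let us examine the limit for weak and strong pulses. If $Z=\sum_nZ_ne^{in\theta}$, then

$$
Z_\infty(\theta)=A\sum_nM_nZ_ne^{in\theta}+O(A^2),\qquad M_n=\int e^{ins/\gamma}\,\nu(ds).
$$

Since $\nu$ has no atoms, $|M_n|<1$ for $n\neq0$, and every nonconstant harmonic is attenuated. On a ring the profiles are $\cos(\pi\xi/2)$ and $\operatorname{sech}\xi$. With $y=n/(2\gamma)$ and $\Gamma$ now denoting Euler's function,

$$
M_n^{\rm bounded}=\frac{2\,\Gamma(\frac32+iy)}{\sqrt\pi\,\Gamma(2+iy)},\qquad M_n^{\rm Gaussian}=\frac{\sqrt\pi\,\Gamma(1+iy)}{2\,\Gamma(\frac32+iy)}. \tag{25}
$$

These factors never vanish, so for known $\gamma$ the limiting PRC of a ring determines $Z$. In the bounded case the attenuation is the same for every $K\ge K_0$. At fixed $L$, by contrast, Lemma 2 and (5) give $Z_c\to AZ$ as $K\to\infty$. The limits of large size and strong coupling therefore do not commute.

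For strong pulses, note that $\nu$ has support $(-\infty,0]$, so the source contains every phase of the cycle. As $A\to+\infty$, Eq. (3) gives $Z_\infty/A\to\max Z$ if $\gamma>0$, and $Z_\infty/A\to\min Z$ if $\gamma<0$, uniformly in $\theta$. Suppose the single oscillator shows both advances and delays. For a sufficiently strong pulse of either sign, the limiting PRC then shows only advances if $\gamma>0$, and only delays if $\gamma<0$. Recall that $K_0$ depends on $A$.

We have not obtained a rate of convergence, and we expect it to be slow because $R^d=o(\log N)$. One statement does hold at every size. Integrating (24) over all time and using Lemma 2 gives

$$
Z_c=\frac1\gamma\log\sum_xp_xe^{\gamma AZ(\theta_x)}+o(1)\qquad\text{as }\|v\|_\infty\to0,
$$

uniformly in $L$, in the timing, and in the arrangement of the frequencies. Locked states containing vortices or winding around the torus are not covered.

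In summary, we have expressed the finite-amplitude PRC of a large disordered lattice in terms of the single-oscillator PRC and the number $H''(0)/H'(0)$, for bounded and Gaussian frequencies in the coupling ranges stated above. The arithmetic average that holds for odd coupling is replaced by an exponential average over the source. The location of the source is random, but its limiting distribution of weights and phases is not, and so the limiting PRC is deterministic.

**References**

[1] A. T. Winfree, *The Geometry of Biological Time*, 2nd ed. (Springer, New York, 2001).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, Berlin, 1984).

[3] T.-W. Ko and G. B. Ermentrout, "Phase Response Curves of Coupled Oscillators," arXiv:0809.3371.

[4] Y. Kawamura, H. Nakao, K. Arai, H. Kori, and Y. Kuramoto, Phys. Rev. Lett. **101**, 024101 (2008).

[5] H. Kori, Y. Kawamura, H. Nakao, K. Arai, and Y. Kuramoto, Phys. Rev. E **80**, 036207 (2009), arXiv:0812.0118.

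[6] F. P. Maiale, "Predicting phase memory and slow relaxation in synchronized networks," arXiv:2611.41024.

[7] Z. Levnajić and A. Pikovsky, Phys. Rev. E **82**, 056202 (2010); K. M. Hannay, V. Booth, and D. B. Forger, Phys. Rev. E **92**, 022923 (2015).

[8] N. Kopell and G. B. Ermentrout, Commun. Pure Appl. Math. **39**, 623 (1986); H. Sakaguchi, S. Shinomoto, and Y. Kuramoto, Prog. Theor. Phys. **79**, 1069 (1988); P. Östborn, Phys. Rev. E **70**, 016120 (2004).

[9] B. Blasius and R. Tönjes, Phys. Rev. Lett. **95**, 084101 (2005).

[10] J. P. Moroney and P. R. Eastham, arXiv:2101.05776.

[11] M. C. Cross, Phys. Rev. E **85**, 046214 (2012), arXiv:1109.3684.

[12] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964).

[13] B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966).

[14] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975); **28**, 525 (1975).

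[15] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media* (Springer, Berlin, 1998); M. Biskup and W. König, Ann. Probab. **29**, 636 (2001); J. Ding and C. Xu, Commun. Math. Phys. **375**, 949 (2020).

[16] G. Pólya and G. Szegő, *Isoperimetric Inequalities in Mathematical Physics* (Princeton University Press, Princeton, 1951); J. E. Brothers and W. P. Ziemer, J. Reine Angew. Math. **384**, 153 (1988).

[17] B. Sz.-Nagy, Acta Sci. Math. (Szeged) **10**, 64 (1941); M. I. Weinstein, Commun. Math. Phys. **87**, 567 (1983); M. K. Kwong, Arch. Ration. Mech. Anal. **105**, 243 (1989).

[18] F. Wegner, Z. Phys. B **44**, 9 (1981).
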